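# How Much Does Depth-First Search Cut Itself Off? Analytical Results on Depth-Bounded DFS in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-first search (DFS) with a visited set and a depth bound $R$ can miss nodes that lie well within the bound. We determine how many it misses, and what the standard repair costs, in random directed graphs with $n$ nodes. Successors are uniformly random, and outdegrees are iid with mean $b>1$ and all moments finite. We condition on the start node not lying in a small dead end.

For $R\to\infty$ with $R=O(\log n)$, the unvisited fraction is $\min\{1,(n/R)^{1/R}/b\}+O_P(1/R)$. It tends to $1/b$ throughout the range $\log n\ll R\ll n$. Visiting almost all reachable nodes requires a radius linear in $n$, and we give the limit for every linear radius. These results also hold for sparse undirected Erdős–Rényi graphs.

The repair is to reopen a node whenever it is reached by a shorter path. In the directed model, this costs asymptotically $(1-1/b)(R-\log_b n)$ visits per reachable node when $R-\log_b n\to\infty$ and $R=o(n)$. For linear or unbounded radius, the total is asymptotic to an explicit multiple of $n^2$.

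## 1 Introduction

A depth-first search of a large state space is commonly restrained in two ways. A visited set prevents repeated work, and a depth bound, or *radius*, keeps the search near the start. The two devices interfere. A node first met at the end of a long path is marked as visited, and then blocks any shorter path that arrives later.

Everitt and Hutter (2015) encounter this effect in their comparison of breadth-first search (BFS) and DFS. They illustrate it on a small graph, and they omit DFS graph search from their 8-puzzle experiments because it lost too much of the state space. Their observation raises three questions:

- How much of a typical graph does the search lose?
- How large must the radius be for the loss to disappear?
- How much does it cost to prevent the loss by reopening nodes?

We answer these questions asymptotically for random directed graphs. Section 2 reviews related work, and Sections 3 and 4 develop the tools. The main results concern coverage (Sections 5 and 6) and the runtime with reopening (Section 7). Section 8 applies them to concrete problems.

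### 1.1 Informal Overview of Results

Consider a random graph with $n$ nodes and average branching factor $b$. Almost all reachable nodes lie at distance about $\log_b n$ from the start, so one might expect a radius of a few times $\log_b n$ to suffice.

However, the search wears down its own branching factor. When a fraction $x$ of the nodes is unvisited, a node has on average $bx$ new successors. We show that for logarithmic radii the search ends when $(bx)^R$ has fallen to about $n/R$. With a radius only slightly above $\log_b n$, it therefore visits a vanishing fraction of the graph.

Larger radii help only until $bx$ reaches 1. A radius of $\log^2n$ and a radius of $n/\log n$ both leave a fraction $1/b$ unvisited. Further progress requires a stack that holds a positive fraction of all nodes. Raising the radius can even hurt. With two successors per node, a goal two steps from the start is found with probability tending to 1 at radius $\log_2 n$, but is missed with probability about $3.8\%$ at radius $\sqrt n$.

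Reopening makes the search complete. For sublinear radii, each unit of radius well beyond $\log_b n$ then causes a fraction $1-1/b$ of the reachable nodes to be visited once more.

## 2 Literature Review

**DFS in random graphs.** Ajtai, Komlós and Szemerédi (1981) and Krivelevich and Sudakov (2013) used depth-first exploration to find long paths. Enriquez, Faraud and Ménard (2017) obtained the limiting depth profile of DFS in Erdős–Rényi graphs. Enriquez, Faraud, Ménard and Noiry (2019) extended this to configuration models. Jacquet and Janson (2022) study the directed model used here with geometric outdegrees, and treat general outdegrees in companion work. These are the closest results to ours. They concern DFS with neither a depth bound nor reopening, which visits each reachable node exactly once.

**Bounded search.** Model checkers repair depth-bounded DFS by storing the least depth at which each state has been seen (Holzmann, 2003). Udupa, Desai and Rajamani (2011) design algorithms that reduce the resulting revisits. Transposition tables serve a similar purpose in iterative deepening (Reinefeld and Marsland, 1994; Akagi, Kishimoto and Fukunaga, 2010). This literature offers correctness proofs and experiments. The average-case comparison of BFS and DFS has been continued by Dimitrov, Minchev and Zhuang (2024), but in trees, where no cut-off can occur.

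**Our contribution.** We know of no earlier limit theorem for the coverage of depth-bounded DFS or for the runtime of DFS with reopening. Several of our tools are known. Lemma 5 is the ascending part of the depth profile studied in the works above, and we include a short proof of the form we need. Counting unexamined edges (Lemma 4) is standard for graph explorations. Growing neighbourhoods from both ends of a path (Lemma 10) is the usual way to estimate distances; see Addario-Berry, Balle and Perarnau (2015).

## 3 Preliminaries

### 3.1 Search Problems

The graph $G$ has $n$ nodes and a start node $v_0$. Each node independently receives an ordered list of outgoing edges. The length of the list is distributed as $\xi$, and the heads of the edges are iid uniform nodes. The law of $\xi$ is fixed, with mean $b>1$ and all moments finite. Loops and parallel edges are allowed. A *path* is a sequence of consecutive edges that repeats no node. The expected number of paths of length $i$ from a given node is at most $b^i$.

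Let $\omega=\lceil\sqrt{\ln n}\rceil$, and let $\Lambda$ be the event that at least $\omega$ nodes are reachable from $v_0$. With high probability (whp, meaning with probability tending to 1), no node is met twice while the first $\omega$ nodes are explored. Hence $\Pr(\Lambda)$ tends to the survival probability of a branching process with offspring $\xi$, which is positive. We write "on $\Lambda$" for statements conditioned on $\Lambda$. The symbols $O_P$ and $o_P$ denote bounds in probability.

### 3.2 Search Algorithms

Both algorithms begin with all labels equal to $\infty$ and call visit$(v_0,0)$.

```
visit(u, k):
    label(u) ← k
    if k < R:
        for each edge (u, v), in list order:
            DFS graph search:  if label(v) = ∞      then visit(v, k+1)
            reopening DFS:     if label(v) > k + 1  then visit(v, k+1)
```

The first is the depth-bounded DFS graph search of Everitt and Hutter, with the radius counted in edges. We call $k$ the *depth* of the call. The nodes whose calls have not yet returned form the *stack*. Radii $R\ge n$ impose no restriction, and we represent *unbounded* search by $R=2n$.

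Both searches run to completion. Our performance measures are the fraction $X$ of nodes that DFS graph search never visits, and the number $T$ of calls made by reopening DFS.

### 3.3 Probability Theory

Let $\mathrm{GW}(x)$ be the branching process with offspring law $\mathrm{Bin}(\xi,x)$, and let $\theta(x)$ be its survival probability. It is positive exactly when $x>1/b$. Let $\rho(\beta)$ be the survival probability for $\mathrm{Poisson}(\beta)$ offspring, the largest root of $1-\rho=e^{-\beta\rho}$. Define

$$H(x)=\int_x^1\theta(y)\,dy,\qquad \alpha^*=H(1/b),\qquad Q(x)=b(1-x)+\ln x .$$

For $0\le\alpha\le\alpha^*$, let $x_\alpha\in[1/b,1]$ solve $H(x_\alpha)=\alpha$. For $\alpha>\alpha^*$, put $x_\alpha=1/b$.

The function $Q$ increases strictly on $(0,1/b]$ and decreases strictly on $[1/b,1]$. For $x>1/b$, the equation for $\rho$ shows that

$$\hat x:=x\,(1-\rho(bx))\quad\text{satisfies}\quad Q(\hat x)=Q(x),\quad \hat x<1/b. \tag{1}$$

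The following form of the usual branching approximation is needed in Section 7.

**Lemma 1 (Layer sizes).** *Let $\beta_n\to\beta>1$, and let $m\to\infty$ with $\beta_n^m\le n^{0.9}$. For each $n$, let $Z_0=1,Z_1,\dots$ be nonnegative random integers, with $0$ absorbing. Assume that:*

- *for each fixed $J$, $(Z_0,\dots,Z_J)$ converges in law to a branching process with mean $\beta$, finite variance and survival probability $\sigma$;*
- *while $Z_0+\dots+Z_j\le n^{0.95}$, the conditional mean of $Z_{j+1}$ is $\beta_nZ_j(1+O(n^{-0.05}))$ and its conditional variance is $O(Z_j)$.*

*Then $\Pr(Z_m>0)\to\sigma$. For any $g\to\infty$, whp either $Z_m=0$ or*

$$Z_m\ge\beta_n^m/g\quad\text{and}\quad \frac{Z_m}{Z_0+\dots+Z_m}=1-\frac1\beta+o(1).$$

*Proof.* Let $Y_j=Z_j/\beta_n^j$, frozen once $Z_0+\dots+Z_j$ exceeds $n^{0.95}$. Then $\mathbb EY_j\le1+o(1)$ for $j\le m$. The absolute drifts of $Y$ have expected sum $O(mn^{-0.05})=o(1)$, and its $j$th martingale increment has variance $O(\beta_n^{-j})$. By Doob's inequality,

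$$\limsup_n\ \mathbb E\max_{J\le j\le m}|Y_j-Y_J|=O(\beta^{-J/2}).$$

Thus $\max_jY_j=O_P(1)$, and whp no freezing occurs. It also follows that $\sum_{j\le m}Z_j/\beta_n^m=Y_m\beta/(\beta-1)+o_P(1)$, and that $Y_m$ converges in law to the martingale limit of the branching process. With finite variance, this limit is positive with probability $\sigma$ (Athreya and Ney, 1972, Ch. I). Finally, $\Pr(Z_m>0)\le\Pr(Z_J>0)$ for each fixed $J$, so $\limsup\Pr(Z_m>0)\le\sigma$. Hence $Y_m$ is bounded away from zero in probability on $\{Z_m>0\}$, which gives all the claims. ∎

## 4 The Course of a Graph Search

Sections 4 to 6 concern DFS graph search. We reveal the graph as the search proceeds: a node's outdegree when it is visited at depth less than $R$, and an edge's head when the edge is examined.

**Notation.** Let $x$ be the current fraction of unvisited nodes. A node is *cut* if it is visited at depth $R$, so that its list is never read. An edge is *pending* if its tail is visited and not cut, but the edge has not been examined. Pending edges have their tails on the stack, and are examined in last-in, first-out order. The *excursion* of an edge consists of its examination and the call that this may trigger.

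**Lemma 2 (Excursions).** *Suppose that an edge with tail at depth $k$ is about to be examined, and let $r=R-k-1$. Given the past:*

*(a) The expected number of nodes that the excursion visits at depth $k+1+i$ is at most $(bx)^i$.*

*(b) Fix $y_0>1/b$. If $y\in[y_0,1]$ and $(by)^r>2(x-y)n$, then the excursion ends with unvisited fraction below $y$ with probability at least a constant $c(y_0)>0$.*

*Proof.* Each later edge finds a new node with probability at most $x$, and each new node has on average $b$ edges. This gives (a) by induction.

For (b) we may assume $x\ge y$. While the unvisited fraction is at least $y$, we can mark each examined edge with conditional probability exactly $y$, in such a way that marked edges find new nodes. If the fraction falls below $y$, complete the tree of marked edges with independent randomness. With probability $y$ the first edge is marked, and the marked tree below it is then $\mathrm{GW}(y)$ up to generation $r$.

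This generation has mean $(by)^r$ and second moment $O((by)^{2r})$, uniformly in $y\ge y_0$. By the Paley–Zygmund inequality, its size is at least $(by)^r/2>(x-y)n$ with probability bounded below. This is impossible if the excursion ends with unvisited fraction at least $y$, since the whole marked tree would then consist of nodes visited in the excursion. ∎

Say that a call, or its node, is *$K$-long* if the call visits at least $K$ nodes, counting its own.

**Lemma 3 (Persistence).** *Fix $y\in(1/b,1)$. Suppose that a call starts at depth $k$, and that $(by)^{R-k-K}>2n$. Given the past, the probability that the call is $K$-long and returns while $x\ge y$ is $O(1/K)$.*

*Proof.* None of the first $K$ nodes of the call is cut, so their outdegrees are iid. While $x\ge y$, the number of edges examined to find them is dominated by a sum of $K$ geometric variables with mean $1/y<b$. Apply Chebyshev's inequality to both sums. Except with probability $O(1/K)$, if the $K$th node is reached with $x\ge y$, then at least $K(b-1/y)/2$ edges of the call are pending. All their excursions take place before the call returns. By Lemma 2(b), each ends with $x<y$ with conditional probability at least $c$. The probability that all fail is exponentially small in $K$. ∎

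**Lemma 4 (Edge balance).** *Let $D$ and $L$ be the current numbers of pending edges and cut nodes. Uniformly over the run,*

$$D/n=Q(x)-bL/n+o_P(1).$$

*Moreover, there is a constant $C$ such that whp every node set $A$ has total outdegree at most $C\sqrt{|A|n}$.*

*Proof.* Whp $G$ has at most $2bn$ edges. The heads, in order of examination, are iid uniform. By Chebyshev's inequality and monotonicity, $t$ of them miss $ne^{-t/n}+o_P(n)$ nodes, uniformly for $t\le2bn$. So $-n\ln x+o_P(n)$ edges have been examined. The $(1-x)n-L$ revealed outdegrees are an initial segment of an iid sequence, and sum to $b((1-x)n-L)+o_P(n)$. Subtraction gives the first claim. The second follows from the Cauchy–Schwarz inequality and $\mathbb E\xi^2<\infty$. ∎

**Lemma 5 (Depth of unbounded search).** *Fix $y\in(1/b,1)$. On $\Lambda$, unbounded search whp runs until $x<y$. Uniformly up to that time, its depth is $nH(x)+o_P(n)$.*

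*Proof.* The first claim is Lemma 3 for the call at $v_0$, with $K=\omega$.

Now fix $K$, and let $\theta_K(x)$ be the probability that $\mathrm{GW}(x)$ has at least $K$ individuals. Given the past, the $i$th visited node is $K$-long with probability $\theta_K(1-i/n)+o(1)$, because $x$ changes by at most $K/n$ while this is decided. The outcome is known before the $(i+K)$th visit. The centred indicators therefore form bounded martingale differences along each residue class modulo $K$. Consequently, the number of $K$-long nodes visited so far is uniformly $n\int_x^1\theta_K(s)\,ds+o_P(n)$.

All but at most $K$ stack nodes are $K$-long. By Lemma 3, the expected number of $K$-long calls that return while $x\ge y$ is $O(n/K)$. Let $K\to\infty$ and use $\theta_K\downarrow\theta$. ∎

## 5 Logarithmic Radius

We begin with radii comparable to the distances in the graph.

**Theorem 6 (Coverage for logarithmic radius).** *Let $R\to\infty$ with $R=O(\log n)$. On $\Lambda$,*

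$$X=z+O_P(1/R),\qquad\text{where } z=\min\Big\{1,\ \frac1b\Big(\frac nR\Big)^{1/R}\Big\}.$$

The lower bound on $X$ is a first moment estimate. For the upper bound, we use edges left pending near the start node to push $x$ towards $z$ in successively smaller steps.

*Proof.* Since $R=O(\log n)$, there is a constant $\lambda>1$ with $bz\ge\lambda$ for large $n$.

*Lower bound.* Consider the first moment with $x\le z$, if there is one. Let $d_k$ be the number of pending edges at depth $k$. By Lemma 2(a), the conditional expected number of later visits is at most

$$\sum_{k<R}d_k\sum_{i<R-k}(bz)^i=O\Big(\frac nR\sum_kd_k\lambda^{-k}\Big).$$

We have $d_k\le\Delta_k$, where $\Delta_k$ is the largest outdegree within distance $k$ of $v_0$. A node's distance from $v_0$ does not depend on its own list, so $\mathbb E\Delta_k^p\le\mathbb E\xi^p\sum_{i\le k}b^i$. Choosing $p$ with $b^{1/p}<\lambda$ shows that $\sum_k\Delta_k\lambda^{-k}$ has bounded expectation. Hence $X\ge z-O_P(1/R)$.

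*Upper bound.* We may assume $z<1$, so that $R$ is of order $\log n$ and $R\gg\omega$. On $\Lambda$ the search visits at least $\omega$ nodes, and whp every edge examined until then finds a new node. After the $K$th visit, $K\le\omega$, there are then $1+\sum_{i\le K}(\xi_i-1)$ pending edges, where the $\xi_i$ are iid.

Fix $\varepsilon>0$ and let $\gamma=(b-1)/2$. By the strong law of large numbers, for a large constant $K_0$, this count is at least $\gamma K+1$ for all $K\in[K_0,\omega]$, except with probability $\varepsilon$. Assume that this holds.

Number the edges pending after the $\omega$th visit from the bottom as $e_1,e_2,\dots$, so that $e_1$ will be examined last. For $K\ge K_0$, the bottom $\lfloor\gamma K\rfloor$ edges are untouched between the $K$th and the $\omega$th visit. Their tails therefore have depth less than $K$. For $K=K_0,2K_0,4K_0,\ldots$ up to $\omega$, let *block $K$* consist of the $e_i$ with $\gamma K/2<i\le\gamma K$. Blocks are examined in decreasing order of $K$.

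Put $A=1+\ln b$ and $y_K=ze^{AK/R}$. We show, block by block, that $x\le y_K$ after block $K$. This is trivial if $y_K\ge1$. Otherwise

$$(by_K)^{R-K}\ge e^{AK}b^{-K}\,n/R=e^Kn/R .$$

For the first block examined, $K>\omega/2$, and the right side exceeds $2n$. For a later block, the preceding step gives $x\le y_{2K}$, so

$$x-y_K\le x(1-e^{-AK/R})\le AK/R .$$

If $K_0$ is large, then $e^K>2AK$. In either case Lemma 2(b) applies to every edge of the block with $y=y_K$. The step thus fails with probability at most $(1-c)^{\gamma K/2-1}$.

For large $K_0$ these probabilities sum to at most $\varepsilon$. When no step fails, $X\le y_{K_0}=z+O(1/R)$. ∎

Expanding $z$ gives the behaviour near the typical distance.

**Corollary 7.** *If $R=\log_bn+t$ with $0\le t=o(\log n)$, then on $\Lambda$ the search visits $(1+o_P(1))\,n\,(t\ln b+\ln R)/R$ nodes.*

**Discussion.** When $t\to\infty$, almost all reachable nodes lie within this radius (see Theorem 8 and Lemma 10). BFS with the same radius thus visits $(\rho(b)+o_P(1))n$ nodes, while DFS graph search visits $o_P(n)$.

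## 6 Larger Radii

The value $z$ approaches $1/b$ as $R/\log n$ grows. The next theorem describes what happens from there on.

**Theorem 8 (Coverage for larger radii).** *Let $R/\log n\to\infty$ and $R/n\to\alpha\in[0,\infty]$. On $\Lambda$, $X$ converges in probability to the unique $u\in(0,1/b]$ with*

$$Q(u)=Q(1/b)-Q(x_\alpha).$$

*In particular, $u=1/b$ when $R=o(n)$, and $u=1-\rho(b)$ if and only if $\alpha\ge\alpha^*$.*

Unbounded search visits exactly the reachable nodes, so their fraction tends to $\rho(b)$. Hence $\alpha^*n$ is the threshold radius for visiting almost all of them.

*Proof.* We count the cut nodes and then apply the edge balance at termination. Fix a small $\varepsilon>0$ and let $y=1/b+\varepsilon$, with $y<x_\alpha$ if $\alpha<\alpha^*$. By Lemma 3 with $K=\omega$, whp the search reaches a first moment $\tau$ with $x<y$.

*Cut nodes before $\tau$.* The search agrees with unbounded search until its depth first reaches $R$. If $\alpha\ge\alpha^*$, Lemma 5 shows that whp this does not happen by time $\tau$, so $L=0$ at that time. If $\alpha<\alpha^*$, we claim that at time $\tau$

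$$D/n=Q(x_\alpha)+o_P(1). \tag{2}$$

For $\alpha=0$ the stack has $o(n)$ nodes, so $D=o_P(n)$ by Lemma 4. This agrees with (2), since $Q(1)=0$.

For $0<\alpha<\alpha^*$, Lemma 5 shows that the depth first reaches $R$ at $x=x_\alpha+o_P(1)$. By Lemma 4, (2) holds at that moment. Let $K=\lfloor\sqrt n\rfloor$. All nodes then on the stack at depth at most $R-2K$ are $K$-long. Summing Lemma 3 over all calls at such depths shows that only $O_P(\sqrt n)$ of them return before $\tau$. The pending edges at the lowest $R-O_P(\sqrt n)$ depths are therefore unchanged at $\tau$. At both moments, the rest of the stack carries $o_P(n)$ edges. This proves (2).

Lemma 4 now gives $bL/n=Q(y)-Q(x_\alpha)+o_P(1)$ at time $\tau$ when $\alpha<\alpha^*$.

*Cut nodes after $\tau$.* Suppose that $x$ falls to $1/b-\varepsilon$, with $d_k$ edges pending at depth $k$. By Lemma 2(a), the conditional expected number of later cut nodes is at most

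$$\sum_{k<R}d_k(1-b\varepsilon)^{R-k-1}\le\frac{\max_kd_k}{b\varepsilon}=o_P(n).$$

It follows that

$$\text{once } x\le 1/b+\varepsilon,\text{ at most } 2\varepsilon n+o_P(n)\text{ further nodes are cut.} \tag{3}$$

*Termination.* Letting $\varepsilon\to0$, the final value of $bL/n$ converges to $Q(1/b)-Q(x_\alpha)$ in all cases. At termination $D=0$, so $Q(X)$ has the same limit by Lemma 4. Since $X\le1/b+o_P(1)$, we get $X\to u$. The last assertion follows from (1) with $x=1$. ∎

**Discussion.** For $0<\alpha<\alpha^*$, the proof divides the search into three phases. It first descends to depth $R$ and stores about $nQ(x_\alpha)$ pending edges. It then stays near depth $R$, cutting nodes, until $bx=1$. Finally it backtracks, and only the stored edges let it push $x$ noticeably below $1/b$.

## 7 Reopening DFS

Let $N_\ell$ be the number of calls that reopening DFS makes at depth $\ell$. Labels strictly decrease, so $N_\ell\le n$. We will find the limit of $N_\ell/n$.

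The method of the previous sections does not apply directly, because reopening DFS reads the same edges many times. We first describe its calls without reference to the run.

### 7.1 Records

Order the paths from a given node lexicographically by the list positions of their edges, with a path preceding its extensions. A path from $v_0$ is a *record* if every earlier path to the same node is strictly longer. Thus $v$ has a record of length $\ell$ exactly when the first path to $v$ of length at most $\ell$ has length $\ell$.

**Lemma 9 (Calls are records).**

*(a) The stack paths of the calls of reopening DFS are exactly the records of length at most $R$. In particular, $N_\ell$ is the same for all $R\ge\ell$.*

*(b) Suppose that unbounded DFS graph search has just reached $o$ along the stack path $\pi$. Let $W$ consist of $o$ and the unvisited nodes. A path from $v_0$ into $W$ is either $\pi$ followed by a path in $G[W]$, or comes after all extensions of $\pi$. In particular, no record to $o$ is longer than $h(o):=|\pi|$.*

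*Proof.* (a) We first show that prefixes of records are records. Let $\pi_1\pi_2$ be a path, and let $\pi_1'$ be earlier and no longer than $\pi_1$, with the same endpoint. Neither of $\pi_1,\pi_1'$ is a prefix of the other, so they split at a node where $\pi_1'$ takes an earlier edge. Follow $\pi_1'$ until it first meets $\pi_2$, which happens after the split, and then follow $\pi_2$. This path is earlier and no longer than $\pi_1\pi_2$, so $\pi_1\pi_2$ is not a record.

The algorithm never re-enters a stack node, and it makes its calls in lexicographic order. Assume that the claim holds for all paths before a path $\pi$ of length at most $R$. If $\pi$ is a record, its prefixes are called. When its last edge is examined, the label of its endpoint exceeds $|\pi|$, so $\pi$ is called. If $\pi$ is not a record, the first path of length at most $|\pi|$ to its endpoint is an earlier record. That record has been called, so $\pi$ is not.

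(b) Call a node *finished* when its call has returned. At any time, the edges of finished nodes lead only to finished nodes or stack nodes. Suppose that a path leaves $\pi$ at a node $\delta$ by an earlier edge, and consider the moment when the excursion of that edge ended. The stack was then the part of $\pi$ up to $\delta$, which the path cannot re-enter. So the path stays among finished nodes and never reaches $W$. Similarly, an extension of $\pi$ that leaves $W$ enters a finished node and cannot come back. ∎

### 7.2 Records of One Length

The next lemma counts records slightly longer than the typical distance, inside a prescribed set of nodes.

**Lemma 10.** *Let $W$ be a deterministic set of $xn$ nodes with $\beta=bx>1$ bounded away from 1, and let $o\in W$. Let $r$ be an integer with $\beta^r/n\to\infty$ and $\beta^r\le n^{1.05}$. Put $m=\lfloor0.9\log_\beta n\rfloor$ and $a=r-m$. Let $E$ be the event that $G[W]$ has a path of length $a$ from $o$. Then $\Pr(E)$ is bounded away from 0, and on $E$ the following hold in $G[W]$:*

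*(a) $\rho(\beta)xn+o_P(n)$ nodes are within distance $r$ of $o$.*

*(b) For $(1-1/\beta)\rho(\beta)xn+o_P(n)$ of them, the first path from $o$ of length at most $r$ has length exactly $r$.*

The idea is that after $a$ steps, the first path to $v$ stands at a uniformly random node among those within $m$ steps of $v$. A fraction $1-1/\beta$ of these nodes need all $m$ steps.

*Proof.* Passing to subsequences, assume that $x$ converges. Let $g=(\beta^r/n)^{1/3}$, so that $g\to\infty$ and $g\le n^{1/60}$. Note that $a\to\infty$ and $\beta^a=O(n^{0.15})$.

*Step 1: the forward tree.* Reveal the lists of the set $I$ of nodes at distance less than $a$ from $o$ in $G[W]$. Whp they contain fewer than $n^{0.2}$ edges and meet no node twice. The exploration can thus be coupled to agree whp with $a$ generations of $\mathrm{GW}(x)$. Call the nodes of generation $a$ the *leaves*, and list them in lexicographic order as $w_1,\dots,w_M$. By Lemma 1, $\Pr(E)$ is bounded below, and whp $M\ge\beta^a/g$ on $E$.

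Condition on the shape of such a tree and on the identities of the nodes in $I$, but not on those of the leaves. Let $W'=W\setminus I$ and $G'=G[W']$. The leaves are a uniform ordered sample from $W'$, independent of $G'$. Extend this sample to a uniformly random ordering of $W'$.

*Step 2: the backward balls.* For $v\in W'$, let $B_j(v)$ be the set of nodes with a path of length at most $j$ to $v$ in $G'$. Let $Z_j(v)=|B_j(v)\setminus B_{j-1}(v)|$, with $B_{-1}=\emptyset$, and let $f(s)=\mathbb Es^\xi$.

Given $B_0,\dots,B_j$, the lists of the other nodes of $W'$ are independent and conditioned to avoid $B_{j-1}$. Each such node therefore joins $B_{j+1}$ independently with probability

$$1-\frac{f(1-|B_j|/n)}{f(1-|B_{j-1}|/n)}=\big(b+O(n^{-0.05})\big)\frac{Z_j}{n},$$

provided that $|B_j|\le n^{0.95}$. So Lemma 1 applies, with Poisson offspring in the limit.

Call $v$ *deep* if $Z_m(v)>0$. Then $\Pr(v\text{ is deep})=\rho(\beta)+o(1)$. For fixed $J$, the first $J$ layers behind two distinct nodes converge jointly to two independent Poisson trees. By Chebyshev's inequality, the number of $v$ with $Z_J(v)>0$ is within $o_P(n)$ of its mean. As $J$ grows, the expected fraction of nodes that have $Z_J(v)>0$ but are not deep tends to 0. Hence there are $\rho(\beta)xn+o_P(n)$ deep nodes.

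*Step 3: paths do not return to the tree.* Fix $v\in W'$, and consider two events.

- Some leaf has a path in $G[W]$ of length at most $m/2$ into $I$. Counting paths bounds the probability by $O(M|I|\beta^{m/2}/n)=O(n^{-0.15})$.
- Some leaf lies in $B_{\lfloor m/2\rfloor}(v)$. This has probability $O(M\beta^{m/2}/n)=o(1)$.

Assume that neither occurs. A path of length at most $r$ from $o$ to $v$ follows the tree to a leaf and then takes at most $m$ further steps. If it re-enters $I$, it must last leave $I$ through a leaf. Its segment from the first leaf into $I$ and its segment from this last leaf to $v$ would both be longer than $m/2$, which is impossible.

So the paths in question are exactly the tree paths to a leaf followed by a path to $v$ in $G'$ of length at most $m$. If $v$ is not deep, then whp also $Z_{\lfloor m/2\rfloor}(v)=0$, since by Lemma 1 both survival probabilities are $\rho(\beta)+o(1)$. In that case no such path exists.

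*Step 4: the first path.* Let $w(v)$ be the first element of $B_m(v)$ in the random ordering. Given $G'$, it is uniform in $B_m(v)$. For deep $v$, whp $|B_m(v)|\ge\beta^m/g$. Then $w(v)$ is a leaf except with probability $\exp(-M|B_m(v)|/n)\le e^{-g}$. Averaging over $v$ proves (a).

The first path to a deep $v$ thus whp continues from the leaf $w(v)$. We check that the continuation is unique. Suppose that a node has two paths of length at most $m$ to $v$ in $G'$. Then one of them has a detour of length at most $m$, which leaves it by a different edge and meets it again only at the detour's end. The expected number of such configurations is at most

$$\sum_{i,j\le m}O\big(m^2\beta^{i+j}/n\big)=O(m^2n^{-0.1}\beta^m)=o(\beta^m/g).$$

Here $i$ and $j$ are the two lengths, $m^2$ accounts for the endpoints of the detour, and the branching node contributes the constant $\mathbb E\,\xi(\xi-1)$. So whp only a vanishing fraction of $B_m(v)$ has two such paths, and $w(v)$ has just one.

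Up to $o_P(n)$, the count in (b) is therefore $\sum_v\chi_v$, where $\chi_v$ indicates that $w(v)\notin B_{m-1}(v)$. We may restrict the sum to those $v$ with $|B_m(v)|\ge\beta^m/g$.

*Step 5: concentration.* By Lemma 1 and Step 2,

$$\mathbb E\Big[\sum_v\chi_v\,\Big|\,G'\Big]=\sum_v\frac{Z_m(v)}{|B_m(v)|}=\Big(1-\frac1\beta\Big)\rho(\beta)xn+o_P(n).$$

Given $G'$, the first element of $B_m(v)\setminus B_m(v')$ is independent of $w(v')$. It exists and equals $w(v)$ except with probability $|B_m(v)\cap B_m(v')|/|B_m(v)|$. Hence

$$\operatorname{Var}\Big(\sum_v\chi_v\,\Big|\,G'\Big)\le\frac{2g}{\beta^m}\sum_{v,v'}|B_m(v)\cap B_m(v')|\le\frac{2g}{\beta^m}\sum_{w\in W'}F(w)^2,$$

where $F(w)$ counts the nodes reachable from $w$ in at most $m$ steps in $G'$. This count is dominated by the size of $\mathrm{GW}(x)$ up to generation $m$, so $\mathbb EF(w)^2=O(\beta^{2m})$. The expected conditional variance is thus $O(gn^{1.9})=o(n^2)$, which proves (b). ∎

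### 7.3 Runtime

To treat an arbitrary depth $\ell$, we apply Lemma 10 at a node that unbounded DFS graph search reaches shortly before depth $\ell$.

**Theorem 11 (Calls per depth).** *Let $\ell\le R$, with $\ell-\log_bn\to\infty$ and $\ell/n\to s$. On $\Lambda$, in probability,*

$$N_\ell/n\to\nu(s):=(x_s-1/b)\,\rho(bx_s).$$

*Proof.* First let $s<\alpha^*$. Put $r=\min\{\ell,\lfloor1.02\log_{bx_s}n\rfloor\}$ and $k=\ell-r$. Run unbounded DFS graph search, and let $o_1,o_2,\dots$ be the nodes that it visits at depth $k$. Let $W_j$ consist of $o_j$ and the nodes that are unvisited when $o_j$ is reached. At that moment no list in $W_j$ has been revealed.

If $|W_j|/n$ is within a small enough constant of $x_s$, then Lemma 10 applies to $(W_j,o_j,r)$ given the past. For $k>0$ this holds because $n^{1.01}\le\beta^r\le n^{1.05}$. For $k=0$ we have $\beta=b$ and use $\ell-\log_bn\to\infty$. Let $E_j$ be the event in the lemma. It is decided by the time the call at $o_j$ returns.

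By Lemma 5, the search whp reaches both depth $k$ and depth $\ell$, and first does so at $x=x_s+o_P(1)$. When it first reaches depth $\ell$, the stack node $o_j$ satisfies $E_j$. So there is whp a first index $J$ for which $E_J$ holds. We have $|W_J|/n=x_s+o_P(1)$, and all nodes visited before $o_J$ have depth less than $\ell$.

Each $E_j$ in this range has conditional probability bounded below, so $J=O_P(1)$. A union bound over a bounded number of indices now shows that the conclusions of Lemma 10 hold for $o_J$.

Let $B$ be the set of nodes within distance $r$ of $o_J$ in $G[W_J]$. By Lemma 9(b), the first path of length at most $\ell$ from $v_0$ to a node $v\in B$ is the stack path to $o_J$, followed by the first path of length at most $r$ to $v$ in $G[W_J]$. By Lemma 10(b), $\nu(s)n+o_P(n)$ nodes of $B$ have a record of length $\ell$.

By Lemma 9(b), any other node $v$ with such a record has $h(v)\ge\ell$. No such node is visited before $o_J$. We bound the number visited during and after the call at $o_J$.

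The call visits all of $B$, so by Lemma 10(a) it returns with unvisited fraction $x'\le\hat x_s+o_P(1)$. The pending edges are the same just before and just after the call. Lemma 4 with $L=0$ gives $Q(x')=Q(x_s)+o_P(1)$, and (1) then gives $x'=\hat x_s+o_P(1)$. So the call visits only $o_P(n)$ nodes outside $B$.

After the call, whp $bx'\le\kappa$ for a constant $\kappa<1$. There are whp at most $2bn$ pending edges, all at depths less than $k$. By Lemma 2(a), the expected number of nodes later visited at depth at least $\ell$ is $O(n\kappa^r)=o(n)$. This proves the theorem for $s<\alpha^*$.

We have also shown that at most $x_s\rho(bx_s)n+o_P(n)$ nodes have $h(v)\ge\ell$. Their number bounds $N_\ell$ and decreases with $\ell$. Since $\rho(bx_s)\to0$ as $s\uparrow\alpha^*$, we get $N_\ell=o_P(n)$ for $s\ge\alpha^*$. ∎

**Theorem 12 (Runtime of reopening DFS).** *On $\Lambda$:*

*(a) If $R-\log_bn\to\infty$ and $R=o(n)$, then*

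$$T=(1+o_P(1))\Big(1-\frac1b\Big)\rho(b)\,n\,(R-\log_bn).$$

*(b) If $R/n\to\alpha\in(0,\infty]$, then in probability*

$$\frac T{n^2}\to\int_{x_\alpha}^1\Big(x-\frac1b\Big)\rho(bx)\,\theta(x)\,dx .$$

*Proof.* We may assume $R\le n$. Choose $t\to\infty$ with $t=o(R-\log_bn)$. Since $\mathbb EN_\ell\le\min\{n,b^\ell\}$, the depths below $\log_bn+t$ contribute $O_P(nt)$ calls.

Theorem 11 holds along every sequence of larger depths for which $\ell/n$ converges. As $N_\ell\le n$ and $\nu$ is continuous, $\mathbb E\big[\,|N_\ell/n-\nu(\ell/n)|\;\big|\;\Lambda\big]\to0$ uniformly over these depths. Summation gives (a), because $\nu(0)=(1-1/b)\rho(b)$. For (b) it gives the limit $\int_0^\alpha\nu(s)\,ds$, in which we substitute $s=H(x)$. ∎

**Discussion.** For $R=c\log_bn$ with $c>1$, a search that remembers only its current path has up to about $n^c$ paths to explore. Reopening reduces the runtime to order $n\log n$. It remains slower than an exhaustive BFS by a factor asymptotic to $(1-1/b)(c-1)\log_bn$.

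## 8 Concrete Problems

### 8.1 Undirected Graphs

**Corollary 13.** *Theorems 6 and 8 hold for the Erdős–Rényi graph $G(n,b/n)$ with independent uniformly random neighbour orders, with $\theta(x)=\rho(bx)$.*

*Proof.* Take $\xi\sim\mathrm{Poisson}(b)$. Each node then occurs in each list independently with probability $p=1-e^{-b/n}$, and the distinct entries come in uniformly random order. Loops and repetitions do not affect DFS graph search.

In both this graph and $G(n,p)$, the search can be run by letting each node scan the others in random order and test adjacency only with unvisited nodes. No unordered pair is tested twice, so the two runs have the same law. The run determines $\Lambda$ when $R\ge\omega$, and for $R<\omega$ the proof of Theorem 6 does not use $\Lambda$. Finally, $p-b/n=O(n^{-2})$, so $G(n,p)$ and $G(n,b/n)$ have total variation distance $o(1)$. ∎

### 8.2 A Goal Close to the Start

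The lost nodes need not be far away.

**Corollary 14.** *Let every node have outdegree $b\ge2$, and place a goal at the end of a uniformly random two-edge walk from $v_0$. Let $R$ be as in Theorem 6 or 8, with $X$ converging in probability to a constant $u$. Then the probability that DFS graph search misses the goal tends to*

$$\Big(1-\frac1b\Big)\frac{u\,Q(u)}b .$$

*Proof.* Here $\Pr(\Lambda)\to1$. Let $w$ be the middle node of the walk. If $w$ is not cut, the goal is visited. If $w$ is cut, its list is never read, so the goal is uniform and independent of the run, and is missed with probability $X$. It remains to find the probability that $w$ is cut.

The head of the first edge of $v_0$ is never cut. The head of a later edge is cut with conditional probability $L/n$, evaluated when that edge is examined. By Lemma 4, the final value of $L/n$ tends to $Q(u)/b$. So it suffices to show that $o_P(n)$ nodes are cut after the excursion of the first edge.

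This is clear if $u=1$. Otherwise, fix $y\in(\max\{u,1/b\},1)$. Then $(by)^{R-1-\omega}>2n$ for large $n$. The first edge whp triggers an $\omega$-long call, which by Lemma 3 whp returns with $x<y$. Letting $y$ decrease, the claim follows from $X\to u$ in the setting of Theorem 6, and from (3) in the setting of Theorem 8. ∎

For $b=2$, the limit is $0$ at $R=\lfloor\log_2n\rfloor$, and $(1-\ln2)/8\approx0.038$ whenever $\log n\ll R\ll n$.

### 8.3 Binary Graphs

When every node has two edges, $\theta(x)=(2x-1)/x^2$ on $[1/2,1]$, and $\alpha^*=2\ln2-1\approx0.386$. The reachable fraction is $\rho(2)\approx0.797$. The table shows numerical values of the limits proved above.

| Radius | Fraction visited by DFS graph search | Calls of reopening DFS |
|---|---|---|
| $\log_2n+t$, with $1\ll t\ll\log n$ | $0$ | $0.398\,nt$ |
| $2\log_2n$ | $0.293$ | $0.398\,n\log_2n$ |
| $\log n\ll R\ll n$ | $0.5$ | $0.398\,nR$ |
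| $R\ge\alpha^*n$ | $0.797$ | $0.076\,n^2$ |

## 9 Summary and Outlook

**Summary.** In the random graphs studied here, the cut-off noticed by Everitt and Hutter is the typical behaviour of depth-bounded DFS graph search. With any sublinear radius, the search misses a positive fraction of the reachable nodes. Reopening removes the loss, at a cost proportional to the excess of the radius over the typical distance. For sublinear radii, both leading terms depend on the outdegree distribution only through its mean.

**Outlook.** The results on reopening are proved only for directed graphs, and none of our results covers structured spaces such as the N-puzzle. The argument for logarithmic radii suggests a rule that could be tested there: the search should end roughly when its observed branching factor has fallen to $(n/R)^{1/R}$. Random regular graphs are a natural next case for a proof.

## A List of Notation

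| Symbol | Meaning |
|---|---|
| $n$, $\xi$, $b$ | Number of nodes, outdegree, mean outdegree |
| $R$ | Radius of search |
| $\Lambda$ | Event that at least $\omega=\lceil\sqrt{\ln n}\rceil$ nodes are reachable |
| $x$, $X$ | Current and final unvisited fraction in DFS graph search |
| $D$, $L$ | Numbers of pending edges and cut nodes |
| $\theta$, $\rho$ | Survival probabilities for $\mathrm{GW}(x)$ and for Poisson offspring |
| $H$, $Q$ | Scaled depth (while $x>1/b$) and scaled pending edge count of unbounded search |
| $\alpha^*$, $x_\alpha$ | $H(1/b)$, and the solution of $H(x)=\min\{\alpha,\alpha^*\}$ in $[1/b,1]$ |
| $h(v)$ | Depth of $v$ in unbounded DFS graph search |
| $N_\ell$, $T$ | Calls of reopening DFS at depth $\ell$ and in total |
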